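\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\begin{abstract}
A plant can outsource optimal control to a cloud while disclosing only an isomorphic copy of its data. Sultangazin and Tabuada showed that a cloud without prior knowledge cannot then tell the members of an isomorphism class apart. They also showed that this class is a manifold, and gave two lower bounds on its dimension. We give a short proof of these results in the same setting: controllable affine plants with independent inputs, independent outputs, and a positive-definite quadratic cost. The original argument counts the symmetries of the dynamics. We observe instead that a symmetry which also preserves the cost acts orthogonally on the $m$ inputs and is determined by that action. The dimension of the class therefore falls short of the dimension of the group of keys by at most $m(m-1)/2$. This improves both original bounds and is attained for every $m$. The proof needs only linear algebra, the Bolzano--Weierstrass theorem, and the rank theorem of calculus.
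\end{abstract}

\title[Dimension bounds for privacy in control over the cloud]{A short proof of the dimension bounds for privacy in control over the cloud}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

\subsection{Motivation}
A server that computes optimal inputs for a plant needs a model, a cost, constraints, and measurements. Sultangazin and Tabuada \cite{ST} proposed to disguise all of these by secret changes of coordinates and a secret feedback. Their guarantee has two parts. The first, \cite[Theorem 4.2]{ST}, says that isomorphic problems look the same to the server. The second, \cite[Proposition 4.7]{ST}, is their main quantitative result. It says that the problems isomorphic to a given one form a manifold, expresses the dimension of this manifold through a stabilizer, and bounds it from below. We prove both parts.

Nearly all the work in \cite{ST} goes into the second part. There, the stabilizer of the problem is bounded by the symmetry group of the dynamics, whose dimension depends on the controllability indices. This step discards the cost. Keeping the cost makes the question easier, because a positive-definite cost is an inner product and the stabilizer consists of isometries.

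\subsection{Related work}
The protocol originates in \cite{ST18}. Dimension was introduced as a measure of its privacy in \cite{ST19}, for free actions. The only proof of the general case that we know is the one in \cite{ST}, and it has three ingredients. The general bound rests on Respondek's description of the symmetries of a controllable pair \cite{Res}. The bound for prime systems needs a further analysis of relative degrees. The manifold structure comes from the quotient of a Lie group by a closed subgroup. We use none of these.

Later papers address other questions. Zhang et al.\ \cite{Zha} treat nonlinear plants and measure uncertainty by cardinality and diameter. Hosseinalizadeh et al.\ \cite{Hos} show that a cloud which knows the cost matrix to be block diagonal can undo the secret feedback. They read the feedback from the off-diagonal block of the transformed cost, and we use the same block in Lemma \ref{lem:stab}.

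Our other ingredients are classical. Group actions on linear-quadratic problems were studied by Casti \cite{Cas}. The invariant-subspace step in Lemma \ref{lem:stab} is the usual reason why changes of state coordinates act freely on controllable pairs; see \cite{HK}. Lemma \ref{lem:orbit} is the standard argument for orbits of proper actions \cite[Chapter 21]{Lee}, written out for the matrices at hand.

\subsection{Contributions}
Under the assumptions of Section \ref{sec:problem}, all of which are made in \cite{ST}:
\begin{enumerate}
\item we replace both symmetry counts of \cite{ST} by one short lemma, which embeds the stabilizer in the orthogonal group of the input space;
\item we derive \cite[Proposition 4.7]{ST} in full from this lemma and a direct description of the orbit;
\item we obtain a lower bound that exceeds both bounds of \cite{ST} by at least $2m$, where $m$ is the number of inputs, and that is attained for every $m$.
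\end{enumerate}
The proof of \cite[Theorem 4.2]{ST} was already elementary, and ours only condenses it.

\section{Problem Definition}\label{sec:problem}

\subsection{Plant, cost, and constraints}
Following \cite{ST}, we append a coordinate equal to $1$ to the state and to the output, so that affine maps become matrices. A plant $\Sigma=(A,B,C)$ with $n$ states, $m\ge1$ inputs, and $p$ outputs then reads $x_{k+1}=Ax_k+Bu_k$, $y_k=Cx_k$, where
\[
A=\begin{bmatrix}\bar A&\bar c\\0&1\end{bmatrix},\qquad
B=\begin{bmatrix}\bar B\\0\end{bmatrix},\qquad
C=\begin{bmatrix}\bar C&\bar d\\0&1\end{bmatrix}.
\]
Throughout, $(\bar A,\bar B)$ is controllable, $\bar B$ is injective, and $\bar C$ is surjective. Hence $C$ is surjective too. With $\eta_i=(x_i,u_i)\in\R^{n+1+m}$, the objective is to minimize
\[
J=\sum_{i=0}^N(\eta_i-\eta_i^*)^TM(\eta_i-\eta_i^*)
\quad\text{subject to}\quad D\eta_i\le0\quad(0\le i\le N).
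\]
The horizon $N$ may be infinite. The cost $J$ is specified by the references $\eta_i^*$ and the symmetric positive-definite matrix $M$. The private data form a \emph{quadruple} $\Omega=(\Sigma,J,D,\{x_k,u_k,y_k\}_{k\in\N})$, whose last entry is an optimal trajectory.

\subsection{Attack model}
The cloud computes what it is asked to compute and records every message. Except in Section \ref{sec:side}, it has no other information. This is Scenario 1 of \cite{ST}.

\begin{definition}
Two quadruples are \emph{indistinguishable} under a protocol if the protocol can be run on each of them so that the two records of messages coincide.
\end{definition}

\begin{problem}
For the protocol of \cite{ST}, recalled in Section \ref{sec:enforce}, exhibit a manifold of quadruples indistinguishable from $\Omega$ and bound its dimension from below.
\end{problem}

\section{Isomorphisms and their action}

\begin{definition}[\cite{ST}]
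An \emph{isomorphism}, or \emph{key}, is a tuple $\psi=(P,F,G,S)$. Here $P$ and $S$ are invertible matrices of sizes $n+1$ and $p+1$ with last row $(0,\dots,0,1)$, the matrix $F\in\R^{m\times(n+1)}$ is arbitrary, and $G\in\R^{m\times m}$ is invertible. We write
\[
L=\begin{bmatrix}P&0\\F&G\end{bmatrix}.
\]
\end{definition}

Keys are composed by multiplying their matrices $L$ and their matrices $S$. They form a group $\cG$, which is an open subset of an affine space of dimension
\[
g=n(n+1)+m(n+1)+m^2+p(p+1).
\]
The quadruple $\psi_*\Omega$ is defined by
\begin{equation}\label{eq:action}
\begin{gathered}
{[\tilde A\ \ \tilde B]}=P[A\ \ B]L^{-1},\qquad \tilde C=SCP^{-1},\qquad \tilde M=L^{-T}ML^{-1},\\
\tilde D=DL^{-1},\qquad \tilde\eta_k^*=L\eta_k^*,\qquad \tilde\eta_k=L\eta_k,\qquad \tilde y_k=Sy_k.
\end{gathered}
\end{equation}
These formulas give $(\phi\psi)_*=\phi_*\psi_*$. They also show that $(\eta,y)\mapsto(L\eta,Sy)$ maps the trajectories of $\Sigma$ bijectively onto those of $\psi_*\Sigma$ and preserves the values of the cost and the constraints. Thus it preserves optimality. We write
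\[
[\Omega]=\{\psi_*\Omega:\psi\in\cG\},\qquad
\cK(\Omega)=\{\psi\in\cG:\psi_*\Omega=\Omega\}
\]
for the \emph{uncertainty set} and the \emph{stabilizer} of $\Omega$. The stabilizer lies in the group $\cK(\Sigma)$ of keys that fix the plant, which is cut out of $\cG$ by the linear equations
\begin{equation}\label{eq:sym}
PA=AP+BF,\qquad PB=BG,\qquad SC=CP.
\end{equation}

Although it involves infinite sequences, $[\Omega]$ lies in a finite-dimensional vector space $V$. An element of $V$ consists of five arbitrary matrices of the sizes of $A,B,C,M,D$, together with sequences $\{X\eta_k^*\}$, $\{X\eta_k\}$, $\{Yy_k\}$ for arbitrary square matrices $X,Y$. By \eqref{eq:action}, each $\psi_*$ is an invertible linear map of $V$ that depends smoothly on $\psi$.

\section{Proving the privacy guarantee}

\subsection{Enforcing privacy}\label{sec:enforce}
For a key $\psi$, the protocol \cite[Algorithm 1]{ST} has two phases.
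\begin{enumerate}
\item \emph{Handshaking.} The cloud receives $\psi_*\Sigma$, $\psi_*J$, and $\psi_*D$.
\item \emph{Execution.} At time $k$ the cloud receives $Sy_k$, estimates the transformed state, and returns an optimal input $\tilde u_k$ for the problem it was given. The plant applies $u_k=G^{-1}(\tilde u_k-Fx_k)$.
\end{enumerate}

\begin{theorem}[{\cite[Theorem 4.2]{ST}}]\label{th:ind}
Under this protocol, $\Omega$ is indistinguishable from every element of $[\Omega]$.
\end{theorem}

\begin{proof}
The handshake transmits the plant, cost, and constraints of $\psi_*\Omega$. Afterwards, since $\tilde u_k=Fx_k+Gu_k$, the cloud is driving the plant of $\psi_*\Omega$ from its initial state $Px_0$. The exchange thus depends on $(\Omega,\psi)$ only through $\psi_*\Omega$. So it is reproduced by $\phi_*\Omega$ with the key $\psi\phi^{-1}$, for any $\phi\in\cG$.
\end{proof}

\subsection{Quantifying privacy}

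\subsubsection{Preliminaries: the stabilizer and the orbit}
Let $[W\ \ R]$ be the last $m$ rows of $M$, where $R$ is $m\times m$. As a principal block of $M$, the matrix $R$ is positive definite. The next lemma is the heart of the proof.

\begin{lemma}\label{lem:stab}
Every $(P,F,G,S)\in\cK(\Omega)$ satisfies $G^TRG=R$, and the homomorphism $(P,F,G,S)\mapsto G$ is injective on $\cK(\Omega)$.
\end{lemma}

\begin{proof}
An element of $\cK(\Omega)$ satisfies \eqref{eq:sym} and $L^TML=M$. The last $m$ rows of the latter equation read
\[
G^T(WP+RF)=W,\qquad G^TRG=R.
\]
Suppose that $G=I$, so that $RF=W(I-P)$ and $PB=B$. If $Px=x$, then $Fx=0$, and hence $PAx=APx+BFx=Ax$. Thus $\ker(I-P)$ is $A$-invariant and contains the image of $B$. By controllability it contains $\R^n\times\{0\}$.

It follows that $L-I$ vanishes on $E=\R^n\times\{0\}\times\R^m$. It also takes its values in $E$, because $P$ preserves the last coordinate. So $(L-I)^2=0$, and $L^j=I+j(L-I)$ for all $j\in\N$. These powers are isometries for $M$, hence bounded, which forces $L=I$. Finally, $SC=C$ gives $S=I$.
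\end{proof}

To pass to dimensions we use the \emph{rank theorem} \cite[Theorem 4.12]{Lee}: a smooth map of constant rank $r$ on a $d$-dimensional manifold has the form $(t_1,\dots,t_d)\mapsto(t_1,\dots,t_r,0,\dots,0)$ in suitable local coordinates. In particular, its nonempty fibers are submanifolds of dimension $d-r$, and each point has an open neighborhood whose image is a submanifold of dimension $r$. Submanifolds are always understood to be embedded.

\begin{lemma}\label{lem:orbit}
Let $\cH$ be $\cG$ or $\cK(\Sigma)$. Then $\cK(\Omega)$ is a submanifold of $\cH$, and the orbit $\cH_*\Omega$ is a submanifold of $V$ of dimension $\dim\cH-\dim\cK(\Omega)$.
\end{lemma}

\begin{proof}
In both cases $\cH$ is closed in $\cG$ and open in an affine space. The map $\theta\colon\cH\to V$, $\theta(\psi)=\psi_*\Omega$, satisfies $\theta(\phi\psi)=\phi_*\theta(\psi)$. Since $\psi\mapsto\phi\psi$ and $\phi_*$ are diffeomorphisms, $\theta$ has constant rank $r$. Hence the fiber $\cK(\Omega)$ is a submanifold of dimension $\dim\cH-r$, and $\theta(U)$ is a submanifold of dimension $r$ for some open neighborhood $U$ of the identity. It suffices to show that the orbit coincides with $\theta(U)$ near $\Omega$, since the maps $\phi_*$ carry this description to its other points.

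If it does not, there are points $\theta(\psi_j)\notin\theta(U)$ converging to $\Omega$. From $L_j^{-T}ML_j^{-1}\to M$ and the positive definiteness of $M$, both $L_j$ and $L_j^{-1}$ are bounded. Along a subsequence, $L_j$ therefore tends to an invertible $L$. Then $S_jCP_j^{-1}\to C$ gives $S_jC\to CP$. As $C$ has a right inverse, $S_j$ tends to some $S$, which is invertible because $SC=CP$ is surjective. Thus $\psi_j\to\psi\in\cH$, and $\psi_*\Omega=\Omega$ by continuity. For large $j$ we get $\psi_j\psi^{-1}\in U$, so $\theta(\psi_j)=\theta(\psi_j\psi^{-1})\in\theta(U)$, a contradiction.
\end{proof}

\subsubsection{Main result}
The following numbers serve only to state the bounds of \cite{ST}. Put $r_1=\operatorname{rank}B=m$ and, for $j\ge2$,
\[
r_j=\operatorname{rank}[B\ \ AB\ \cdots\ A^{j-1}B]-\operatorname{rank}[B\ \ AB\ \cdots\ A^{j-2}B].
\]
The controllability indices are $\kappa_i=\max\{j:r_j\ge i\}$ for $1\le i\le m$. The lower bounds on $\dim[\Omega]$ in \cite[Proposition 4.7]{ST} are
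\begin{align*}
b_1&=n(n+1)+m^2+p(p+1)+\sum_{i=2}^m r_{i-1}r_i,\\
b_2&=n(n+1)+mn+m^2+p(p+1)-\sum_{i=1}^m r_{\kappa_i}.
\end{align*}
The first is asserted there for all plants. The second is asserted for \emph{prime} plants, which are those isomorphic to $m$ decoupled delay lines $y^{(i)}_{k+\kappa_i}=u^{(i)}_k$.

\begin{theorem}\label{th:main}
Let $\Omega$ be a quadruple as in Section \ref{sec:problem}. The uncertainty set $[\Omega]$ consists of quadruples indistinguishable from $\Omega$, and it is a submanifold of $V$ with
\begin{equation}\label{eq:main}
\dim[\Omega]=g-\dim\cK(\Omega)\ \ge\ g-\frac{m(m-1)}2\ \ge\ \max\{b_1,b_2\}+2m.
\end{equation}
\end{theorem}

\begin{proof}
Theorem \ref{th:ind} and Lemma \ref{lem:orbit} give everything except the two inequalities.

The homomorphism $\psi\mapsto G$ on $\cK(\Omega)$ has constant rank, for the same reason as $\theta$. Its fibers are points by Lemma \ref{lem:stab}, so its rank is $\dim\cK(\Omega)$. Differentiating $G^TRG=R$ at the identity shows that $R\Gamma$ is skew-symmetric for every $\Gamma$ in the image of its derivative. Hence $\dim\cK(\Omega)\le m(m-1)/2$.

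For the last inequality, note that $0\le r_j\le m$, that $\sum_{j\ge2}r_j=n-m$, and that $r_{\kappa_i}\ge i$. Therefore
\begin{align*}
b_1&\le g-m(n+1)+m(n-m)=g-m(m+1),\\
b_2&\le g-m-(1+\dots+m)=g-m(m+3)/2.
\end{align*}
It remains to observe that $m(m+1)\ge m(m+3)/2=m(m-1)/2+2m$.
\end{proof}

\begin{remark}[Sharpness]
The first inequality in \eqref{eq:main} can be an equality for every $m$. Take $n=p=m$, $\bar A=0$, $\bar B=\bar C=I$, $\bar c=\bar d=0$, $M=I$, and the single constraint $-1\le0$. Let the references and the trajectory rest at the origin. For each orthogonal $G$, the key with $P=S=\operatorname{diag}(G,1)$ and $F=0$ fixes $\Omega$. Hence $\dim\cK(\Omega)=m(m-1)/2$.
\end{remark}

\begin{remark}[Conventions]
Theorem \ref{th:main} does not depend on the following choices.
\begin{enumerate}
\item Plants in \cite{ST} are also observable. We did not impose this, because feedback need not preserve it \cite[Remark 4]{Hos}. If $\Sigma$ is observable, the observable members of $[\Omega]$ form a nonempty open subset, which has the same dimension.
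\item In \cite[Lemma 3.5]{ST} a quadruple is recorded by $(A,B,C,M,D)$ alone. Both of our lemmas hold with the same proofs if the sequences are deleted.
\item One may regard $J$ as a function, which determines only the references and the restriction of $M$ to $E$. Represent it then by the positive-definite form $(\eta-t\eta_0^*)^TM(\eta-t\eta_0^*)+t^2$, where $t$ is the appended coordinate of $\eta$. This form depends only on $J$, defines the same cost, and transforms as $M$ does in \eqref{eq:action}.
\end{enumerate}
\end{remark}

\section{Side knowledge}\label{sec:side}

Prior knowledge is modeled in \cite{ST} by confining the key to a subset $\cT\subset\cG$ and taking $\cT_*\Omega$ as the uncertainty set. The corresponding dimension formulas also follow from Lemma \ref{lem:orbit}. The three cases below describe a cloud that knows the dynamics, the sensors and actuators, or $k$ functions of the key; compare \cite[Corollaries 4.9 and 4.8, Proposition 5.2]{ST}. We do not revisit the evaluation of $\dim\cK(\Sigma)$, which Theorem \ref{th:main} does not need.

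\begin{corollary}
Let $d=\dim\cK(\Sigma)-\dim\cK(\Omega)$. The set $\cT_*\Omega$ is a submanifold of $V$ of dimension:
\begin{enumerate}
\item $d$, if $\cT=\cK(\Sigma)$;
\item $n(n+1)+d$, if $\Sigma$ is observable and $\cT$ consists of all products $(P,0,I,I)\phi$ with $\phi\in\cK(\Sigma)$;
\item $g-k$, if $D$ has $n+1$ linearly independent rows involving only the state and $\cT$ is a fiber of a smooth surjection $\cG\to\R^k$ of constant rank $k$.
\end{enumerate}
\end{corollary}

\begin{proof}
Case (1) is Lemma \ref{lem:orbit}.

In case (2), the matrix $\mathcal O$ with block rows $C,CA,\dots,CA^{n-1}$ is injective. For $\Omega'\in\cK(\Sigma)_*\Omega$, the corresponding matrix of $(P,0,I,I)_*\Omega'$ is $\mathcal OP^{-1}$. So $P$, and then $\Omega'$, can be recovered smoothly from that quadruple. Hence $(P,\Omega')\mapsto(P,0,I,I)_*\Omega'$ is an embedding.

In case (3) the stabilizer is trivial, as noted in \cite{ST}: $DL=D$ forces $P=I$, and then \eqref{eq:sym} gives $F=0$, $G=I$, and $S=I$. Thus $\theta\colon\cG\to[\Omega]$ is a bijection of rank $g$, hence a diffeomorphism. By the rank theorem, $\cT$ is a submanifold of dimension $g-k$.
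\end{proof}

\section{Conclusion}

The dimension bounds of Sultangazin and Tabuada do not require a classification of the symmetries of the plant. A positive-definite cost and controllability leave at most an orthogonal change of inputs, and this gives a stronger bound with less work. The result concerns the dimension of the uncertainty set only. Quantities that are constant on $[\Omega]$ are not hidden, and structural knowledge of the cost can reveal more \cite{Hos}.

\end{document}
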